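# Tight Jacobian-Product Bounds for Gauss-Newton Steps with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an absolute constant, how many per-example Jacobian products are needed to compute the damped Gauss-Newton step for softmax cross-entropy. The Exact Gauss-Newton (EGN) method uses $bc$ of them for $b$ examples and $c$ classes. We allow all adaptive randomized algorithms with black-box access to Jacobians of norm at most $\sigma$, in models with at least $bc$ parameters. For every batch of predictions and labels, every damping $\lambda>0$, and every relative accuracy $\epsilon\le1/2$ in the Gauss-Newton norm, the optimal count is given by an explicit formula in the sorted class probabilities. When $\tau=\sigma^2/(b\lambda)\ge\log(1/\epsilon)$, its worst case over predictions is $\Theta(b\min\{c,\tau^{1/3}\log^{2/3}(1/\epsilon)\})$. This rate needs forward-mode differentiation. With backpropagation alone and $\epsilon\le1/5$, the worst case is $\Theta(b\min\{c,1+\tau\min(\sqrt b/\epsilon,1/\epsilon^2)\})$. Our main tool is a lower bound for linear systems that loses no logarithmic factor, even when the dimension is proportional to the number of products.

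## 1 Introduction

Gauss-Newton (GN) methods bring curvature information into neural network training while using only first derivatives of the model. Each iteration solves a damped linear system built from the Jacobians of a mini-batch. Matrix-free methods solve it with conjugate gradients (CG) [3, 4]. Direct methods collect the Jacobian rows and factorize a small Gram matrix [1, 2].

The EGN method of Korbit, Adeoye, Bemporad and Zanon [1] is of the second kind. In classification it performs one backpropagation for every example and every class. Its authors identify this as a major obstacle for problems with many classes and leave its removal open [1, Section 6.3]. They suggest sampling labels, as in the Gauss-Newton-Bartlett (GNB) estimator [5].

In this work, we find how far the count $bc$ can be reduced when the model is accessed only through automatic differentiation. Write $\tau=\sigma^2/(b\lambda)$ and $L=\log(1/\epsilon)$. For Jacobians of norm at most $\sigma$ and at least $bc$ parameters, we prove the following.

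- **A tight bound for every batch of predictions** (Theorem 5.4). Let $p_{i,(j)}$ be the $j$-th largest predicted probability of example $i$, and zero for $j>c$. For $\epsilon\le1/2$, the optimal number of products is $\Theta(\sum_i k_i)$, where
$$k_i=\min\{k\in\mathbb Z_{\ge1}:\ \tau\,p_{i,(k+1)}\sinh^2(L/k)\le1\}.\tag{1.1}$$
As $\epsilon\to0$ we have $k_i=c$, so the product count of EGN is optimal up to a constant for the exact step.

- **A tight worst-case bound for backpropagation alone** (Theorem 5.6). For $\epsilon\le1/5$, the optimal count is $\Theta(b\min\{c,1+\tau/\eta\})$, where $\eta=\max\{\epsilon/\sqrt b,\epsilon^2\}$. It is attained by treating the most probable classes exactly and sampling the others.

- **A sharp lower bound in linear dimension** (Lemmas 5.2 and 5.3). For $\kappa\ge2$ and $\epsilon\le1/2$, randomized solvers for $m\times m$ positive definite systems with condition number at most $\kappa$ need $\Omega(\min\{m,\sqrt\kappa L\})-O(1)$ products to reach relative error $\epsilon$ in the energy norm.

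## 2 Related Work

Table 1 compares our bounds with those obtained by applying existing methods to the GN system.

**Table 1.** Products per example, in the worst case over predictions, for $\tau\ge L$ and $\epsilon\le1/5$.

| Method | Differentiation mode | Products per example |
|---|---|---|
| EGN [1], SMW-GN [2] | reverse | $c$ |
| CG [3, 4], classical bound | both | $O(\sqrt{b\tau}\,L)$ |
| Katyusha [9] | both | $O(\sqrt\tau\,L)$ |
| Subspace search [8] on the whole batch | both | $\tilde O((b\tau)^{1/3})$ |
| Optimal (this paper) | both | $\Theta(\min\{c,\tau^{1/3}L^{2/3}\})$ |
| Optimal (this paper) | reverse | $\Theta(\min\{c,\tau/\eta\})$ |

Closest in motivation is Fast Gauss-Newton [6]. It splits the softmax curvature into a true-versus-rest term and a remainder, and discards the remainder. We use the same covariance decomposition with a different partition of the classes, and approximate the full GN step.

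Closest in rate is the work of Liu et al. [8]. They prove upper and lower bounds with exponent $1/3$, up to logarithms, for a single quadratic with bounded Hessian trace. The underlying balance between outlying eigenvalues and the remaining condition number is classical [7]. Thus the exponent is not new. What we add is tightness up to an absolute constant, jointly in the predictions, batch size, damping and accuracy, together with the separation between the differentiation modes.

For randomized linear solvers, Braverman et al. [14] and Wu and Fang [18] give lower bounds in linear dimension with logarithmic losses. Dereziński, Epperly and Meyer [15] prove the sharp bound $\Omega(\sqrt\kappa L)$ in polynomially large dimension and ask about smaller dimensions. Shamir [16] needs only dimension of order $t^2$ to rule out $t$ products; see also [17].

Dimension is decisive for softmax, since at most $n$ classes can have probability at least $1/n$. Embedding an instance of dimension $t^2$ leaves a condition number of order $\tau/t^2$, which yields only $t\approx\tau^{1/4}L^{1/2}$. Our argument uses Haar matrices, as does the lower bound for transpose-free solvers in [15], but it also covers products with the transpose. Placing independent instances in orthogonal blocks is standard for finite sums [19], and iterative refinement is used for lower bounds in [15].

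Our algorithm borrows anchor coupling from [9, 10] and Poisson clocks from [13]. Unequal smoothness constants are studied in [12], and faster rates for well-conditioned sums in [11]. We need both effects at once, with no extra logarithm, and give a direct proof.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and set $\|x\|_M^2=x^\top Mx$ for $M\succeq0$. The coordinate vectors are $e_j$, and logarithms are natural. The symbols $O,\Omega,\Theta$ hide absolute constants unless stated otherwise.

### 3.1 The Gauss-Newton Step

Example $i$ has a label $y_i$, a vector $p_i\in\mathbb R^c$ of positive softmax probabilities, and a logit Jacobian $J_i\in\mathbb R^{c\times d}$. Put $Q_i=\operatorname{diag}(p_i)-p_ip_i^\top$ and $r_i=p_i-e_{y_i}$. EGN computes
$$d^{\rm LM}=-H^{-1}\frac1b\sum_iJ_i^\top r_i,\qquad H=\lambda I+\frac1b\sum_iJ_i^\top Q_iJ_i .$$

**Assumption 3.1.** We have $c\ge2$, $d\ge bc$, $\lambda>0$, and $\|J_i\|\le\sigma$ for all $i$, with $\sigma>0$ known.

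This assumption holds throughout, except where Section 4.2 weakens it. We divide each $J_i$ by $\sqrt{b\lambda}$ and keep its name. The problem becomes
$$x^*=A^{-1}g,\qquad A=I+\sum_iJ_i^\top Q_iJ_i,\qquad g=\sum_iJ_i^\top r_i,\qquad\|J_i\|^2\le\tau,\tag{3.1}$$
where $A=H/\lambda$ and $x^*=-\sqrt{b\lambda}\,d^{\rm LM}$.

A vector $\hat x$ has *accuracy* $\epsilon$ if $\|\hat x-x^*\|_A\le\epsilon\|x^*\|_A$. Equivalently, the corresponding step achieves at least a fraction $1-\epsilon^2$ of the best decrease of the damped quadratic model.

### 3.2 The Oracle Model

A *product* is a forward-mode Jacobian-vector product (JVP) $v\mapsto J_iv$, or a reverse-mode vector-Jacobian product (VJP) $u\mapsto J_i^\top u$, for one example $i$. A VJP is one backpropagation.

An *$\epsilon$-solver* is a randomized algorithm that knows all data except the Jacobians and chooses its products adaptively. For all admissible Jacobians, it must attain accuracy $\epsilon$ with probability at least $2/3$. It may use arbitrary measurable operations on real numbers, and neither its queries nor its output are confined to a span. Its *cost* is the supremum, over admissible Jacobians, of the expected number of products.

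For given predictions and labels, $\mathcal N$ denotes the infimal cost of an $\epsilon$-solver. We write $\mathcal N_{\rm rev}$ when only VJPs are allowed. Every admissible family of Jacobians occurs in a model: take the logits $\log p_i+J_iw$ on input $i$, at $w=0$.

## 4 Algorithm

We treat the most probable classes exactly and the remaining classes through products.

**Lemma 4.1.** For $0\le k\le c$ we can write $Q_i=Q_i^{\rm head}+Q_i^{\rm tail}$, with both terms positive semidefinite, $\operatorname{rank}Q_i^{\rm head}\le k$, and $\|Q_i^{\rm tail}\|\le p_{i,(k+1)}$.

*Proof.* Drop the index $i$. For $k=c$ take $Q^{\rm tail}=0$. Otherwise let $\mathcal T$ contain the $c-k$ least probable classes, and put $\pi=\sum_{j\in\mathcal T}p_j$ and $q=\pi^{-1}\sum_{j\in\mathcal T}p_je_j$. The law of total covariance splits $Q$ into
$$Q^{\rm tail}=\sum_{j\in\mathcal T}p_j(e_j-q)(e_j-q)^\top\preceq\sum_{j\in\mathcal T}p_je_je_j^\top\tag{4.1}$$
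and
$$Q^{\rm head}=\sum_{j\notin\mathcal T}p_j(e_j-p)(e_j-p)^\top+\pi(q-p)(q-p)^\top .$$
The $k+1$ vectors in the last formula have weighted sum zero, so the rank is at most $k$. ∎

Using $k+1$ VJPs on each example, where $k$ may depend on the example, we obtain $g$ and
$$P=I+\sum_iJ_i^\top Q_i^{\rm head}J_i .$$
For the rest of this section we replace $x$ by $P^{1/2}x$ and $g$ by $P^{-1/2}g$, which preserves accuracy. Then
$$A=I+R,\qquad R=\sum_iR_i,\qquad R_i=P^{-1/2}J_i^\top Q_i^{\rm tail}J_iP^{-1/2},\qquad\|R_i\|\le\tau p_{i,(k+1)}.\tag{4.2}$$
Multiplying by $R_i$ takes one JVP and one VJP.

> **Algorithm 1.** Tail solver
>
> **Input:** a horizon $T$ and periods $\Delta_i>0$ such that each $T/\Delta_i$ is an integer.
>
> 1. Set $x=z=0$ and $\theta_i=1-e^{-\Delta_i}$. Start independent Poisson clocks with rates $1/\Delta_i$.
> 2. At times $0,\Delta_i,\dots,T-\Delta_i$, set $a_i\leftarrow x$ and compute $R_ia_i$.
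> 3. When clock $i$ rings, set $z\leftarrow z-\Delta_i\theta_iR_i(z-a_i)$.
> 4. Between these events, follow $\dot x=z-x$ and $\dot z=g-z-\sum_iR_ia_i$.
> 5. **Return** $x(T)$.

The equations in line 4 have scalar coefficients and constant forcing between events. They are solved in closed form without further products.

**Lemma 4.2.** If $\|R_i\|\Delta_i(e^{\Delta_i}-1)\le1$ for all $i$, then
$$\mathbb E\|x(T)-x^*\|_A^2\le2e^{-T}\|x^*\|_A^2 .$$

*Proof.* Subtract $x^*$ from $x$, $z$ and all $a_i$. This removes $g$ from the dynamics and gives $x(0)=z(0)=-x^*$. All moments are finite on $[0,T]$, because the drift and jumps are linear and Poisson counts have exponential moments.

Set $w_i=(1-\theta_i)a_i+\theta_iz$. Adding the contributions of the drift and the jumps gives, for almost every $t$,
$$\frac{d}{dt}\mathbb E\|z\|^2=\mathbb E\Big[-2\|z\|^2+\sum_i\big(-2z^\top R_iw_i+\Delta_i\|R_i(w_i-a_i)\|^2\big)\Big].$$
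Since $\theta_iz=w_i-(1-\theta_i)a_i$, we have the identity
$$2\theta_iz^\top R_iw_i=(1+\theta_i)\|w_i\|_{R_i}^2-(1-\theta_i)\|a_i\|_{R_i}^2+(1-\theta_i)\|w_i-a_i\|_{R_i}^2 .$$
The hypothesis says that $\Delta_i\|R_i\|\le(1-\theta_i)/\theta_i$. The last term of the identity therefore absorbs the squared jump, and
$$\frac d{dt}\big(e^t\mathbb E\|z\|^2\big)\le-e^t\mathbb E\|z\|^2-\sum_i\frac{e^t}{\theta_i}\mathbb E\big[\|w_i\|_{R_i}^2-(1-\theta_i)\|a_i\|_{R_i}^2\big].\tag{4.3}$$

Consider one period $[u,u']$ of example $i$, so that $u'=u+\Delta_i$ and $a_i=x(u)$. The function $e^t/(\theta_ie^{u'})$ is a probability density on this interval. By $\dot x=z-x$, the mean of $w_i$ under this density is $x(u')$. Convexity gives
$$\int_u^{u'}\frac{e^t}{\theta_i}\big[\|w_i\|_{R_i}^2-(1-\theta_i)\|a_i\|_{R_i}^2\big]dt\ge e^{u'}\|x(u')\|_{R_i}^2-e^u\|x(u)\|_{R_i}^2 .$$
Integrating (4.3) and telescoping separately for each $i$, we obtain
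$$\int_0^Te^t\,\mathbb E\|z\|^2dt+e^T\mathbb E\|x(T)\|_R^2\le\|x^*\|_A^2 .$$
Finally, $e^Tx(T)=x(0)+\int_0^Te^tz\,dt$. Convexity gives $e^T\|x(T)\|^2\le\|x^*\|^2+\int_0^Te^t\|z\|^2dt$, and the claim follows. ∎

**Proposition 4.3.** For $0<\epsilon\le1/2$, we have $\mathcal N\le42\sum_ik_i$.

*Proof.* Split example $i$ at $k_i$, and take $T=5L$ and $\Delta_i=L/(2k_i)$. Since
$$\Delta(e^\Delta-1)\le(e^\Delta-1)^2\le\sinh^2(2\Delta),$$
Lemma 4.2 applies by (1.1) and (4.2). The mean squared relative error is at most $2\epsilon^5\le\epsilon^2/4$, so the success probability is at least $3/4$.

Example $i$ has $10k_i$ anchor updates and, in expectation, $10k_i$ clock rings. Its total expected cost is at most $k_i+1+40k_i\le42k_i$. ∎

In the original variables only $P^{-1}$ is needed, and it can be applied by the Woodbury identity. With $K=\sum_ik_i$, the expected arithmetic apart from products and sorting is $O(K^2d)$. The corresponding figure for EGN is $O(b^2c^2d)$.

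### 4.1 Using Backpropagation Only

Without JVPs we cannot multiply by $R_i$. We instead estimate it from sampled labels, following the idea of GNB [5].

**Proposition 4.4.** Let $0<\epsilon\le1/2$ and $\eta=\max\{\epsilon/\sqrt b,\epsilon^2\}$. Then
$$\mathcal N_{\rm rev}\le b\min\{c,\ 2\lceil60\tau/\eta\rceil+1\}.$$

*Proof.* EGN gives the bound $bc$. For the other bound, let $k=\lceil60\tau/\eta\rceil$, assume $k<c$, and split every example at $k$. Draw $n=bk$ independent pairs $(i,j)$, with $i$ uniform and $j\sim p_i$. In the notation of (4.1), each pair gives a vector
$$\zeta=\sqrt b\,P^{-1/2}J_i^\top(e_j-q_i)\,\mathbf 1\{j\in\mathcal T_i\}$$
for at most one VJP. Return $\hat x=(I+\hat R)^{-1}g$, where $\hat R=\frac1n\sum_l\zeta_l\zeta_l^\top$.

Put $\delta=2\tau/k\le\eta/30$ and $X=\|x^*\|_R$. We have $\mathbb E\zeta\zeta^\top=R$, $\|\zeta\|^2\le n\delta$, and $\|R\|\le b\tau/(k+1)\le b\delta$. The error $v=\hat x-x^*$ solves $(I+\hat R)v=(R-\hat R)x^*$. Hence
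$$\mathbb E\big[\|v\|^2+\|v\|_{\hat R}^2\big]\le\mathbb E\|(R-\hat R)x^*\|^2\le\delta X^2.\tag{4.4}$$

To pass from $\hat R$ to $R$ we use a replace-one argument [20, Chapter 13]. Replace $\zeta_1$ by an independent copy $\zeta'$, obtaining $\hat R'$ and $\hat x'$. Since $\hat x-\hat x'=(I+\hat R')^{-1}(\hat R'-\hat R)\hat x$,
$$|\zeta'^\top(\hat x-\hat x')|\le\delta\big(|\zeta'^\top\hat x|+|\zeta_1^\top\hat x|\big).$$
Define $a,a_0\ge0$ by
$$a^2=\mathbb E\|v\|_R^2=\mathbb E(\zeta'^\top v)^2,\qquad a_0^2=\mathbb E\|v\|_{\hat R}^2=\mathbb E(\zeta_1^\top v)^2=\mathbb E\big(\zeta'^\top(\hat x'-x^*)\big)^2 .$$
The triangle inequality in mean square gives $a\le a_0+\delta(a+a_0+2X)$. As $a_0\le\sqrt\delta X$ and $\delta\le1/4$, it follows that $a\le3\sqrt\delta X$. Together with (4.4),
$$\mathbb E\|v\|_A^2\le10\delta X^2\le10\delta\min\{1,b\delta\}\|x^*\|_A^2\le\tfrac13\epsilon^2\|x^*\|_A^2 .$$
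Markov's inequality completes the proof. ∎

### 4.2 Additional Improvements

For some architectures $\|J_i\|$ grows with $c$ although each logit has a bounded gradient. A cube-root upper bound persists in this setting.

We use the following consequence of [21, Corollary 10.9], with target rank and oversampling both equal to $k$. Let $F\in\mathbb R^{c\times d}$ and $4\le k\le\min\{c,d\}/2$. Let $\Pi$ be the orthogonal projection onto the range of $FG$, where $G$ is a standard Gaussian $d\times2k$ matrix. Then $\|(I-\Pi)F\|^2\le C\|F\|_F^2/k$ with probability at least $1-6e^{-k}$, for an absolute constant $C$.

**Proposition 4.5.** Suppose only that each row of each $J_i$ in (3.1) has squared norm at most $\tau$. For $0<\epsilon\le1/2$, there is an $\epsilon$-solver of cost $O\big(b\tau^{1/3}L^{2/3}+b\log(b/\epsilon)\big)$.

*Proof.* Take $k=\lceil\tau^{1/3}L^{2/3}+\log(100b)\rceil$. If $2k>c$, use EGN. Otherwise apply the quoted result to $F_i=Q_i^{1/2}J_i$. Here $\|F_i\|_F^2\le\tau$, because $Q_i\preceq\operatorname{diag}(p_i)$.

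Take $F_i^\top\Pi_iF_i$ as the head term, at a cost of $4k$ products. With probability at least $0.94$, all remainders have norm at most $C\tau/k$. Run Algorithm 1 with $T=5L$ and $\Delta_i=L/(2l)$, where
$$l=\big\lceil L/\operatorname{arsinh}\sqrt{k/(C\tau)}\,\big\rceil=O\big(L+L\sqrt{\tau/k}\big).$$
As in Proposition 4.3, this costs $40l$ expected products per example. The total failure probability is at most $0.06+1/4<1/3$. ∎

## 5 Complexity Analysis

We first reduce from a *model problem*. It has matrices $B_i\in\mathbb R^{m_i\times d}$ with $\|B_i\|^2\le s_i$, where $m_i=0$ is allowed, and a known vector $h$. The task is to approximate $A_0^{-1}h$ in the relative $A_0$-norm, where
$$A_0=I+\sum_iB_i^\top B_i,$$
using products with $B_i$ and $B_i^\top$.

**Lemma 5.1.** Consider an $\epsilon$-solver of cost $N$, with $\epsilon<1$.

(a) We have $N\ge b/3$.

(b) Suppose that $s_i<\tau p_{i,(m_i+2)}$ whenever $m_i>0$. For any $\epsilon'>\epsilon$ and any $h$, the model problem can be solved to accuracy $\epsilon'$, with probability at least $2/3$ and cost at most $N$. If the solver uses only VJPs, then only products with the $B_i^\top$ are needed.

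*Proof.* (a) If all Jacobians vanish, the solver must return $0$ with probability at least $2/3$. If only $J_i$ is nonzero and $J_i^\top r_i\ne0$, it returns $0$ with probability at most $1/3$. The two runs agree until example $i$ is queried. On the zero instance, each example is therefore queried with probability at least $1/3$.

(b) Assume $h\ne0$. If $m_i>0$, choose $m_i+1$ classes other than $y_i$ among the $m_i+2$ most probable ones. The vectors supported on these classes and orthogonal to $p_i$ form a space of dimension $m_i$. Let the columns of $C_i$ be a $\operatorname{diag}(p_i)$-orthonormal basis of it. Then
$$C_i^\top Q_iC_i=I,\qquad C_i^\top r_i=0,\qquad C_i^\top Q_ie_{y_i}=0,\qquad\|C_i\|^2\le1/p_{i,(m_i+2)} .$$

Set $J_1=C_1B_1-\delta e_{y_1}h^\top$ and $J_i=C_iB_i$ for $i>1$, reading $C_iB_i$ as zero if $m_i=0$. These Jacobians are admissible for all small $\delta>0$, with a threshold that depends only on known data. Each Jacobian product is simulated by at most one product of the same type with $B_i$. Writing $\pi=p_{1,y_1}$, we have
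$$g=\delta(1-\pi)h,\qquad A=A_0+\gamma hh^\top,\qquad\gamma=\delta^2\pi(1-\pi).$$

Let $\tilde x$ be the solver's output divided by $\delta(1-\pi)$. We have $A\succeq A_0\succeq I$ and $A^{-1}h=A_0^{-1}h/(1+\gamma h^\top A_0^{-1}h)$. When the solver succeeds,
$$\|\tilde x-A_0^{-1}h\|_{A_0}\le\|\tilde x-A^{-1}h\|_A+\|A^{-1}h-A_0^{-1}h\|_{A_0}\le(\epsilon+\gamma\|h\|^2)\|A_0^{-1}h\|_{A_0}.$$
It remains to take $\delta$ small enough. ∎

The next lemma is the core of the lower bound. Each query eliminates one unknown from a linear system. The random phase of the answer prevents the reduced right-hand side from shrinking quickly.

**Lemma 5.2.** Let $n$ be a positive multiple of $4$, let $0<\epsilon\le1/2$, and put $\rho=\epsilon^{1/n}$. Let $U$ be a Haar-distributed unitary matrix on $\mathbb C^n$, and let $z=(I-\rho U)^{-1}e_1$. Then $\mathbb E\|z\|^2\le n$. If a randomized algorithm computes $\hat z$ from fewer than $n/4$ products with $U$ or $U^*$, then
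$$\Pr\big[\|\hat z-z\|^2\le n\epsilon^{80}\big]\le1/10 .$$

*Proof.* Let $\omega$ be an independent uniform point of the unit circle. Since $\omega U$ and $U$ have the same law, $\mathbb EU^j=0$ for $j\ne0$. The Neumann series gives
$$\mathbb E\|z\|^2=(1-\rho^2)^{-1}\le1+n/(2L)\le n .$$

We use two standard facts.

- **(F1)** If $\phi$ is holomorphic near the closed unit disc, then $\mathbb E\log|\phi(\omega)|\ge\log|\phi(0)|$. Equality holds if $\phi$ has no zero in the disc. This is Jensen's formula.
- **(F2)** Let $w$ be uniform on the unit sphere of $\mathbb C^m$. The squared norm of its projection onto a fixed subspace of codimension $j<m$ has law $\mathrm{Beta}(m-j,j)$. Its expected logarithm is $-\sum_{l=m-j}^{m-1}1/l$.

*Step 1: the reduced system.* Fix the algorithm's random seed. After $t$ queries there are known subspaces $\mathcal X_t,\mathcal Y_t$ of dimension $n-t$ such that $U$ is known on $\mathcal X_t^\perp$ and maps $\mathcal X_t$ onto $\mathcal Y_t$.

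After subtracting known components, we may assume that the next query has one of two forms. A *forward* query chooses a unit vector $v\in\mathcal X_t$ and receives $w=Uv$. A *backward* query chooses a unit vector $w\in\mathcal Y_t$ and receives $v=U^*w$. A redundant query is replaced by an arbitrary new one. In either case,
$$\mathcal X_{t+1}=\mathcal X_t\cap v^\perp,\qquad\mathcal Y_{t+1}=\mathcal Y_t\cap w^\perp .$$
By induction and Haar invariance, the restriction $U_t:\mathcal X_t\to\mathcal Y_t$ is a uniformly random unitary map given the history. In particular, the answer to a query is uniform on the relevant unit sphere.

Let $z_t$ be the projection of $z$ onto $\mathcal X_t$. We maintain a vector $f_t\in\mathcal X_t$ and a map $S_t:\mathcal Y_t\to\mathcal X_t$, both determined by the history, such that
$$z_t=f_t+S_tU_tz_t,\qquad\|S_t\|\le\rho.\tag{5.1}$$
Initially $f_0=e_1$ and $S_0=\rho I$.

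For one step, write $f=f_t$, $S=S_t$ and $a=v^*Sw$, so that $|a|\le\rho<1$. Let $\Pi$ be the orthogonal projection onto $\mathcal X_{t+1}$. Substituting $z_t=\zeta v+z_{t+1}$ into (5.1) and eliminating $\zeta$ gives
$$f_{t+1}=\Pi f+\frac{v^*f}{1-a}\Pi Sw,\qquad S_{t+1}=\Pi\Big(S+\frac{Swv^*S}{1-a}\Big)\Big|_{\mathcal Y_{t+1}}.\tag{5.2}$$
To check the norm bound, take $x\in\mathcal Y_{t+1}$ and put $\xi=v^*Sx/(1-a)$. Then $S(\xi w+x)=\xi v+S_{t+1}x$. Hence $|\xi|^2+\|S_{t+1}x\|^2\le\rho^2(|\xi|^2+\|x\|^2)$, which gives $\|S_{t+1}\|\le\rho$.

Let $\mathbb E_t$ denote expectation given the history. We may replace $w$ by $\omega w$ in a forward query, or $v$ by $\bar\omega v$ in a backward query, without changing the conditional law. Either substitution multiplies $wv^*$ and $a$ by $\omega$, and leaves $\mathcal X_{t+1}$ and $\mathcal Y_{t+1}$ unchanged. We call this *phase averaging*.

*Step 2: the determinant.* Take determinants in orthonormal bases, and suppose that $S$ is invertible. The map $S_{t+1}$ is the Schur complement of the entry $a-1$ in $S-vw^*$. Therefore
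$$|\det S_{t+1}|=|\det S|\,\frac{|1-w^*S^{-1}v|}{|1-a|}.$$
By phase averaging and (F1), the logarithm of the numerator has nonnegative conditional mean, and $\mathbb E_t\log|1-a|=0$. By induction, $S_t$ is almost surely invertible and
$$\mathbb E\log|\det S_t|\ge n\log\rho=-L.\tag{5.3}$$

*Step 3: the right-hand side.* Let $m=n-t\ge3$, and suppose that $f\ne0$. We claim that
$$\mathbb E_t\log\|f_{t+1}\|^2\ge\log\|f\|^2-\frac{2-2\log|\det S|}{m-2}.\tag{5.4}$$
Note that $\log|\det S|\le0$. Choose a unit vector $u\in\mathcal X_{t+1}$, depending only on $f$ and $\mathcal X_{t+1}$, with $\Pi f=\|\Pi f\|u$. Phase averaging in (5.2) and (F1) give
$$\mathbb E_t\log|u^*f_{t+1}|^2\ge\mathbb E_t\log\|\Pi f\|^2.\tag{5.5}$$

For a backward query, $v$ is uniform and $\|\Pi f\|^2=\|f\|^2-|v^*f|^2$. By (F2), the right side of (5.5) equals $\log\|f\|^2-1/(m-1)$. This proves (5.4).

For a forward query, $v$ and $u$ are determined by the history. Let $\Pi'$ be the orthogonal projection onto $\mathcal X_{t+1}\cap u^\perp$, and put $\mu=|v^*f|^2/\|f\|^2$. Concavity of the logarithm gives
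$$\log\|f_{t+1}\|^2\ge(1-\mu)\log\frac{|u^*f_{t+1}|^2}{1-\mu}+\mu\log\frac{\|\Pi'f_{t+1}\|^2}{\mu},$$
where a term of weight zero is omitted. Now use (5.5), the identity $\Pi'f_{t+1}=(v^*f)\Pi'Sw/(1-a)$, and $\mathbb E_t\log|1-a|=0$. We obtain
$$\mathbb E_t\log\|f_{t+1}\|^2\ge\log\|f\|^2+\mu\,\mathbb E_t\log\|\Pi'Sw\|^2.\tag{5.6}$$

Let $\sigma_1,\dots,\sigma_{m-2}$ be the nonzero singular values of $\Pi'S$. By interlacing and $\|S\|\le1$, their product is at least $|\det S|$. In a basis of right singular vectors,
$$\|\Pi'Sw\|^2=W\sum_{j\le m-2}\sigma_j^2\,\frac{|w_j|^2}{W},\qquad W=\sum_{j\le m-2}|w_j|^2 .$$
The weights $|w_j|^2/W$ sum to one, and each has mean $1/(m-2)$. By concavity and (F2),
$$\mathbb E_t\log\|\Pi'Sw\|^2\ge\frac{-2+2\log|\det S|}{m-2}.$$
The right side is negative and $\mu\le1$, so (5.6) implies (5.4).

The norms $\|f_t\|$ are bounded above by (5.2), so the expectations below are well defined. For $t\le n/2-2$ we have $m-2\ge n/2$. Summing (5.4) and using (5.3) shows, inductively, that $f_t\ne0$ almost surely and
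$$\mathbb E\log\|f_t\|^2\ge-2-2L\qquad(0\le t<n/2).\tag{5.7}$$
This holds for every query strategy.

*Step 4: the error.* Append a forward query at $\hat z$, and pad to exactly $n/4$ queries. Then $\hat z\perp\mathcal X_{n/4}$, so $\|\hat z-z\|\ge\|z_{n/4}\|$.

For the analysis only, continue with the forward queries $v_t=f_t/\|f_t\|$ for $n/4\le t<n/2$. These are $n/4$ orthonormal vectors in $\mathcal X_{n/4}$. By (5.1),
$$v_t^*z=v_t^*(I-S_tU_t)^{-1}f_t .$$
Given the history, $\omega U_t$ and $U_t$ have the same law. Thus (F1) gives $\mathbb E_t\log|v_t^*z|^2\ge\log\|f_t\|^2$.

Put $Y=\|z_{n/4}\|^2/n$, so that $Y\ge\frac1n\sum_t|v_t^*z|^2$. The arithmetic-geometric mean inequality and (5.7) give
$$\mathbb E\log Y\ge-\log4-2-2L .$$
Also $\mathbb E\max\{\log Y,0\}\le\mathbb EY/e\le1/e$. Since $L\ge\log2$,
$$\mathbb E\max\{-\log Y,0\}\le2L+2+\log4+1/e\le8L .$$
Markov's inequality gives $\Pr[Y\le e^{-80L}]\le1/10$. ∎

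We now combine blocks of unequal sizes. Let $n_1,\dots,n_b$ be nonnegative multiples of $4$ with $2\sum_in_i\le d$. Identify mutually orthogonal coordinate subspaces of $\mathbb R^d$ with the spaces $\mathbb C^{n_i}$. For $n_i>0$, let $B_i$ act on block $i$ by
$$B_i=\frac{\sqrt{\rho_i}}{1-\rho_i}(I-U_i),\qquad\rho_i=\epsilon^{1/n_i},\qquad U_i\ \text{unitary},\tag{5.8}$$
and vanish on the orthogonal complement of that block. As a real matrix, $B_i$ has $m_i=2n_i$ rows, and
$$\|B_i\|^2\le\frac{4\rho_i}{(1-\rho_i)^2}=\frac1{\sinh^2(L/(2n_i))}.\tag{5.9}$$

**Lemma 5.3.** Let $0<\epsilon\le1/2$. Suppose that an algorithm of cost $N$ solves the model problem (5.8), for all $U_i$ and all $h$, to accuracy $\sqrt\epsilon$ with probability at least $2/3$. Then $\sum_in_i\le160(150N+301b)$.

*Proof.* Put $n=\sum_in_i$, assume $n>0$, and ignore empty blocks.

Start from zero and perform $150$ rounds of refinement. Each round runs the algorithm on the current residual and does an exact line search along its output. One multiplication by $A_0$ serves both the line search and the residual update, so a round costs at most $N+2b$. The error never increases. Given the past, it shrinks by a factor $\sqrt\epsilon$ with probability at least $2/3$. By comparison with a binomial variable and Chebyshev's inequality, at least $84$ rounds succeed with probability at least $2/3$. In that event the final vector $\hat x$ has accuracy $\epsilon^{42}$.

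Now take independent Haar matrices $U_i$. Let $h$ equal $e_1/(1-\rho_i)$ on block $i$ and zero elsewhere. On block $i$ we have $A_0=M_iM_i^*$, where $M_i=(I-\rho_iU_i)/(1-\rho_i)$. Set $z_i=(I-\rho_iU_i)^{-1}e_1$ and $\hat z_i=M_i^*\hat x_i$. Then
$$\|A_0^{-1}h\|_{A_0}^2=\sum_i\|z_i\|^2,\qquad\|\hat x-A_0^{-1}h\|_{A_0}^2\ge\sum_i\|\hat z_i-z_i\|^2 .$$
A product with $B_i$ or $B_i^\top$ is equivalent to one with $U_i$ or $U_i^*$. Let $\nu_i$ count these products, including the one that forms $\hat z_i$. Thus $\sum_i\mathbb E\nu_i\le150N+301b$.

Let $\mathcal G_i$ be the event $\|\hat z_i-z_i\|^2\le n_i\epsilon^{80}$. Treat the other blocks as internal randomness, and stop the procedure just before its $(n_i/4)$-th product on block $i$. Lemma 5.2 gives
$$\Pr[\mathcal G_i]\le\tfrac1{10}+\Pr[\nu_i\ge n_i/4]\le\tfrac1{10}+4\,\mathbb E\nu_i/n_i .$$

If the lemma's conclusion fails, then $\mathbb E\sum_in_i\mathbf 1_{\mathcal G_i}\le n/10+n/40=n/8$. With probability at least $3/4$, the blocks where $\mathcal G_i$ fails then have total size at least $n/2$, so the squared error is at least $n\epsilon^{80}/2$. Also $\sum_i\|z_i\|^2\le4n$ with probability at least $3/4$. With probability at least $1/2$, the squared relative error is therefore at least $\epsilon^{80}/8>\epsilon^{84}$. This contradicts the guarantee for $\hat x$. ∎

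The case $b=1$ gives the linear-system bound stated in the introduction. For dimension $m$ and $\kappa\ge2$, let $n$ be the largest multiple of $4$ not exceeding $\min\{m/2,\sqrt\kappa L/3\}$. If $n>0$, the spectrum of $A_0$ lies in $[1,\coth^2(L/(2n))]\subseteq[1,\kappa]$. A product with $A_0$ takes two model products, so Lemma 5.3 forces $\Omega(\min\{m,\sqrt\kappa L\})-O(1)$ products with $A_0$.

We can now prove the main result.

**Theorem 5.4.** Let Assumption 3.1 hold and let $0<\epsilon\le1/2$. For all predictions $p_1,\dots,p_b$ and all labels,
$$\mathcal N=\Theta\Big(\sum_{i=1}^bk_i\Big),$$
where $k_i$ is defined by (1.1).

*Proof.* The upper bound is Proposition 4.3. For the lower bound, take any $\epsilon$-solver of cost $N$ and set
$$n_i=4\big\lfloor\max\{k_i-2,0\}/8\big\rfloor .$$
Then $k_i\le2n_i+9$ and $2\sum_in_i\le bc\le d$. If $n_i>0$, then $2n_i+2\le k_i$, and the minimality of $k_i$ gives
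$$\tau p_{i,(2n_i+2)}\ge\tau p_{i,(k_i)}>\frac1{\sinh^2(L/(k_i-1))}\ge\frac1{\sinh^2(L/(2n_i))}.$$
By (5.9), Lemma 5.1(b) applies to the family (5.8) with $\epsilon'=\sqrt\epsilon$. Lemma 5.3 gives $\sum_in_i=O(N+b)$, and Lemma 5.1(a) gives $b\le3N$. Hence $\sum_ik_i=O(N)$. ∎

The analysis in [1] bounds the norm of the stacked Jacobian, which is stronger than bounding each $J_i$. Theorem 5.4 also holds under that stronger bound. Indeed, the hard Jacobians act on orthogonal blocks, apart from the arbitrarily small term in Lemma 5.1(b).

**Corollary 5.5.** Under the hypotheses of Theorem 5.4,
$$\sup_{p_1,\dots,p_b}\mathcal N=\begin{cases}\Theta\big(b\min\{c,\ \tau^{1/3}L^{2/3}\}\big),&\tau\ge L,\\[2pt]\Theta\big(b\min\{c,\ 1+L/\log(eL/\tau)\}\big),&\tau\le L.\end{cases}$$

*Proof.* Let $\bar k$ be the least positive integer $k$ with $\tau\sinh^2(L/k)\le k+1$, and let $m=\min\{c,\bar k\}$. Since $p_{i,(k+1)}\le1/(k+1)$, we have $k_i\le m$. If $m\ge2$, then $\tau\sinh^2(L/(m-1))>m$. Thus $k_i=m$ whenever $p_i$ is close enough to the uniform distribution on $m$ classes.

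Let $u>0$ solve $u\sinh^2u=L/\tau$. Then $k_0=L/u$ solves $\tau\sinh^2(L/k_0)=k_0$, and monotonicity gives $k_0/2\le\bar k\le\lceil k_0\rceil$. Finally, $u=\Theta((L/\tau)^{1/3})$ for $\tau\ge L$, and $u=\Theta(\log(eL/\tau))$ for $\tau\le L$. ∎

The last result shows that these rates cannot be reached by backpropagation alone.

**Theorem 5.6.** Let Assumption 3.1 hold, let $0<\epsilon\le1/5$, and put $\eta=\max\{\epsilon/\sqrt b,\epsilon^2\}$. If an integer $n\ge1$ satisfies $\tau p_{i,(n+2)}>50\eta$ for all $i$, then $\mathcal N_{\rm rev}\ge bn/32$. Consequently,
$$\sup_{p_1,\dots,p_b}\mathcal N_{\rm rev}=\Theta\big(b\min\{c,\ 1+\tau/\eta\}\big).$$

*Proof.* Define $\alpha,\beta>0$ by $\beta^2=\max\{5\epsilon/\sqrt b,25\epsilon^2\}$ and $\alpha^2=\min\{\beta^2,1/b\}$. Then
$$\beta\le1,\qquad b\alpha^2\le1,\qquad b\alpha^2\beta^2=25\epsilon^2,\qquad\alpha^2+\beta^2\le50\eta .$$
Use $1+bn\le d$ coordinates $x=(x_0,x_1,\dots,x_b)$, with $x_0\in\mathbb R$ and $x_i\in\mathbb R^n$. Take $h=(1,0,\dots,0)$ and
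$$B_ix=\alpha x_0u_i+\beta x_i,$$
where the $u_i$ are independent uniform unit vectors in $\mathbb R^n$. We have $\|B_i\|^2=\alpha^2+\beta^2$. By Lemma 5.1(b), a VJP-only solver of cost $N$ solves this problem to accuracy $6\epsilon/5$, with probability at least $2/3$, using only products $B_i^\top v$.

The solution $x^*=A_0^{-1}h$ satisfies
$$x_0^*=\Big(1+\frac{b\alpha^2}{1+\beta^2}\Big)^{-1}\ge\frac12,\qquad x_i^*=-\frac{\alpha\beta x_0^*}{1+\beta^2}u_i,\qquad\|x^*\|_{A_0}^2=x_0^* .$$
Rescaling the output blocks by this known coefficient gives estimates $\hat u_i$ of $u_i$. Since $A_0\succeq I$,
$$\frac{\|\hat x-x^*\|_{A_0}^2}{\|x^*\|_{A_0}^2}\ge\frac{\alpha^2\beta^2}{8}\sum_i\|\hat u_i-u_i\|^2.\tag{5.10}$$

A product $B_i^\top v$ reveals only the scalar $u_i^\top v$. We may assume that the queries to each example are orthonormal. Write $u_i=u_i^\parallel+u_i^\perp$ for the queried and unqueried components. Given the history and the random seed, the $u_i^\perp$ are independent and uniform on spheres of known radii in the unqueried subspaces.

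Let $\nu_i$ be the number of queries to example $i$. For $j\le n/2$, the $j$-th query increases $\|u_i^\parallel\|^2$ by at most $1/(n-j+1)\le2/n$ in conditional mean. Later queries add at most $1$ in total. Hence
$$\mathbb E\|u_i^\parallel\|^2\le2\,\mathbb E\nu_i/n+\Pr[\nu_i>n/2]\le4\,\mathbb E\nu_i/n .$$

Suppose that $N\le bn/32$. Then $\mathbb E\sum_i\|u_i^\parallel\|^2\le b/8$, so $\sum_i\|u_i^\perp\|^2\ge b/2$ with probability at least $3/4$. This event is determined by the history. Flipping the signs of all $u_i^\perp$ preserves the conditional law, so
$$\sum_i\|\hat u_i-u_i\|^2\ge\sum_i\|u_i^\perp\|^2$$
with conditional probability at least $1/2$. By (5.10), the relative error is at least $5\epsilon/4$ with probability at least $3/8>1/3$. This contradicts accuracy $6\epsilon/5$ and proves the first claim.

For the second claim, let $m=\min\{c,\lfloor\tau/(51\eta)\rfloor\}$. If $m\ge3$, take each $p_i$ close to uniform on $m$ classes and use $n=m-2$. Otherwise use Lemma 5.1(a). The matching upper bound is Proposition 4.4. ∎

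## 6 Examples

### 6.1 Prediction Profiles

**Uniform predictions.** If every class has probability $1/c$, then
$$k_i=\min\big\{c,\ \lceil L/\operatorname{arsinh}\sqrt{c/\tau}\,\rceil\big\}.$$
Take $\tau=c$ and $\epsilon=0.01$. Theorem 5.4 gives $\mathcal N=\Theta(b)$, while Theorem 5.6 gives $\mathcal N_{\rm rev}=\Theta(bc)$. Here no reverse-mode scheme improves on EGN by more than a constant factor, whether it samples labels, selects classes or sketches adaptively. With forward mode, the count does not depend on $c$.

**Power laws.** Suppose that $p_{i,(j)}$ is proportional to $j^{-a}$ for a fixed $a>1$, with $\tau\ge L^a$ and $\epsilon\le1/2$. Then (1.1) gives $\mathcal N=\Theta(b\min\{c,(\tau L^2)^{1/(a+2)}\})$, with constants depending on $a$.

**Confident predictions.** If the second-largest probability of example $i$ is at most $4\epsilon^2/\tau$, then $k_i=1$. This example needs only a constant expected number of products, however difficult the rest of the batch is.

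### 6.2 Limitations

**Black-box access.** The lower bounds do not cover algorithms that exploit the internal structure of a particular architecture. They count products, and the time for one product may itself grow with $c$.

**A single step.** We measure how well one GN direction is approximated. A direction far from it may still train a network well.

**Constants and parallelism.** The constants, especially in Lemma 5.3, are not optimized. Algorithm 1 is sequential, whereas the VJPs of EGN can run in parallel. We make no claim about wall-clock time.

## 7 Conclusion

For bounded Jacobians accessed through automatic differentiation, and at least $bc$ parameters, we characterized the number of products needed for a softmax Gauss-Newton step. The bound is tight up to an absolute constant for every batch of predictions and every $\epsilon\le1/2$. EGN has the optimal order of products for the exact step. Approximate steps admit a count bounded independently of the number of classes, and the best worst-case rate requires forward mode.

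Two questions remain. Our reverse-mode bounds match only in the worst case over predictions, and a formula like (1.1) would complete that picture. It would also be useful to know how many rounds of parallel products are needed to attain the optimal total count.
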